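\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{Lifting strong chain control sets along a single control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For control-affine systems with compact convex control range and globally
defined solutions, a theorem of Colonius and Santana identifies the strong
chain control sets with the maximal invariant strongly chain transitive sets of
the control flow. A short proof is given. Each controlled chain is lifted along
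the shift orbit of one control, so the control component jumps at most twice,
over two states that are fixed in advance. The proof also removes a circular
choice of constants from the arXiv version of the original argument. As a
consequence, the correspondence between the strong chain control sets of an
affine system and those on an open hemisphere of the Poincar\'e sphere is
recovered.

\medskip\noindent
\emph{Keywords:} strong chain control set, control flow, strong chain
transitivity, Poincar\'e sphere. \emph{MSC:} 93B05, 37B20.
\end{abstract}

\section{Introduction}

The subject of this note is chain controllability for systems
\begin{equation}
\dot x(t)=X_0(x(t))+\sum_{i=1}^m u_i(t)X_i(x(t)),\qquad u\in\U,
\label{system}
\end{equation}
with smooth vector fields $X_0,\dots,X_m$ on a smooth manifold $M$, which need
not be compact. The controls range over
\[
\U:=\{u\in L^\infty(\R,\R^m)\mid u(t)\in\Omega\text{ almost everywhere}\},
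\]
where $\Omega\subset\R^m$ is nonvoid, compact, and convex. Throughout, the
solution $\varphi(t,x,u)$ with initial state $x$ and control $u$ is assumed to
be unique and to exist for all $t\in\R$.

Colonius and Kliemann \cite{CK93,CK00} study such a system through its control
flow on $\U\times M$. They show that chain control sets correspond to maximal
invariant chain transitive sets of this flow; see \cite[Theorem 4.3.11]{CK00}
and also Kawan \cite[Proposition 1.24]{Kawan}. Versions for linear delay
systems and for nonautonomous systems are due to Colonius
\cite[Theorem 5.2]{Col24} and to Colonius and Fabbri \cite[Theorem 25]{CF25}.
Akin \cite[Corollary 2.65]{Akin} gives an analogue for closed relations and
their sample path spaces. In these results the jumps of a chain are bounded by
a constant.

On non-compact spaces, Hurley \cite{Hur92,Hur95} bounds the jumps by positive
continuous functions, which makes the theory independent of the metric.
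Colonius and Santana \cite{CS25} use such functions to define strong chain
control sets. Their central result, \cite[Theorem 5]{CS25}, states that these
sets correspond to the maximal invariant strongly chain transitive sets of the
control flow. They apply it to transfer the strong chain control sets of an
affine system on $\R^n$ to the Poincar\'e sphere.

We give a simpler proof of this theorem in its full generality. The problem is
to lift a controlled chain in $M$ to a chain in $\U\times M$. The proof in
\cite{CS25}, the only earlier one known to us, adapts the construction in
\cite{CK00}. It recursively defines a new control at every step. The control
component may then jump at every step, and all these jumps have to be estimated
against a tolerance that varies along the chain. We concatenate all controls of
the chain into one function and use its shifts. The control component then
jumps only at the two ends, where the tolerances are known before the chain is
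chosen. This dispenses with the recursion, with the minimum of the tolerances
along the chain, and with the estimates for an explicit metric on $\U$. It also
avoids a circular step; cf.\ Remark~\ref{rem:comparison}.

Three ingredients are retained from \cite{CK00,CS25}: minimizing the jump
function over $\U$, attaching pieces of the given trajectories to both ends of
a controlled chain, and projecting chains to $M$. Concatenation of controls is
a standard tool, and chains that follow a single orbit of a driving flow occur
in \cite[Definition 5]{CF25}. Our contribution is to lift along a single shift
orbit and to choose the length of the two end pieces before the chain.

Section~\ref{sec:prelim} contains the definitions and two elementary lemmas.
Section~\ref{sec:main} constructs the lifted chain (Proposition~\ref{prop:lift})
and proves the correspondence (Theorem~\ref{thm:main}).
Section~\ref{sec:affine} derives the known consequences for conjugacies and for
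the Poincar\'e sphere. No result of \cite{CS25} or \cite{CK00} is used in the
proofs.

\medskip\noindent
\textbf{Notation.} We write $\theta_tu:=u(t+\cdot)$ for the shift and
$\pi(u,x):=x$ for the projection to the state space. Equalities between
controls hold almost everywhere. References to statements and proofs in
\cite{CS25} are to its arXiv version.

\section{Preliminaries}\label{sec:prelim}

We first fix the terminology for flows and then that for control systems. The
definitions are those of \cite{CS25}.

\subsection{Strong chain transitivity for flows}

For a metric space $(X,d)$, let $\cP(X)$ be the set of continuous functions
$X\to(0,\infty)$. Let $\phi$ be a flow on $X$, let $\varepsilon\in\cP(X)$, and
let $T>0$. An \emph{$(\varepsilon,T)$-chain} from $p$ to $q$ consists of points
$p_0=p,\dots,p_k=q$ in $X$, with $k\ge1$, and times $T_j\ge T$ such that
\[
d(\phi_{T_j}(p_j),p_{j+1})<\varepsilon(\phi_{T_j}(p_j)),\qquad 0\le j<k.
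\]
A nonvoid set $Y\subset X$ is \emph{strongly chain transitive} if such a chain
exists for all $p,q\in Y$, $\varepsilon\in\cP(X)$, and $T>0$. It is
\emph{invariant} if $\phi_t(Y)=Y$ for all $t\in\R$.

The first lemma is Hurley's \cite[Lemma 2]{Hur95}. It is needed only in
Section~\ref{sec:affine}, and we include a standard argument for completeness.

\begin{lemma}\label{lem:hurley}
Let $g:(X,d)\to(Y,\rho)$ be a continuous map of metric spaces. For each
$\varepsilon\in\cP(Y)$ there is $\delta\in\cP(X)$ such that
$\rho(g(p),g(q))<\varepsilon(g(p))$ whenever $d(p,q)<\delta(p)$.
\end{lemma}

\begin{proof}
The set $B:=\{(p,q)\mid\rho(g(p),g(q))\ge\varepsilon(g(p))\}$ is closed in
$X\times X$ and misses the diagonal. Let $\delta(p)$ be the distance from
$(p,p)$ to $B$ in the maximum metric, or $\delta\equiv1$ if $B$ is void. Then
$\delta\in\cP(X)$, and $d(p,q)<\delta(p)$ implies $(p,q)\notin B$.
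\end{proof}

\subsection{Control systems and their flows}

The set $\U$ is weak$^*$ closed and bounded in the dual of the separable space
$L^1(\R,\R^m)$. Hence it is compact and metrizable in the weak$^*$ topology.
Fix any compatible metrics $d_\U$ on $\U$ and $d_M$ on $M$, and let $d$ be the
maximum metric on $\U\times M$. The \emph{control flow} of \eqref{system} is
\[
\Phi_t(u,x):=(\theta_tu,\varphi(t,x,u)),\qquad t\in\R .
\]
For $t>0$, the point $\varphi(t,x,u)$ depends on $u$ only through its
restriction to $[0,t]$.

For $\delta\in\cP(M)$ and $T>0$, a \emph{controlled $(\delta,T)$-chain} from
$x$ to $y$ consists of points $x_0=x,\dots,x_k=y$ in $M$, with $k\ge1$,
controls $u_j\in\U$, and times $T_j\ge T$ such that
\[
d_M(\varphi(T_j,x_j,u_j),x_{j+1})<\delta(\varphi(T_j,x_j,u_j)),
\qquad 0\le j<k.
\]
The \emph{lift} of a set $E\subset M$ is the invariant set
\[
L(E):=\{(u,x)\in\U\times M\mid\varphi(t,x,u)\in E\text{ for all }t\in\R\}.
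\]

\begin{definition}[{\cite[Definition 4]{CS25}}]\label{def:strong}
A \emph{strong chain control set} is a set that is maximal among the nonvoid
sets $E\subset M$ with the following two properties.
\begin{itemize}
\item[(a)] For all $x,y\in E$, $\delta\in\cP(M)$, and $T>0$, some controlled
$(\delta,T)$-chain leads from $x$ to $y$.
\item[(b)] Each point of $E$ lies on a trajectory that stays in $E$ for all
$t\in\R$; that is, $\pi L(E)=E$.
\end{itemize}
\end{definition}

The topology of $\U$ enters the proof only through the next lemma.

\begin{lemma}\label{lem:U}
(i) For $\varepsilon\in\cP(\U\times M)$, the function
$\delta(x):=\min_{u\in\U}\varepsilon(u,x)$ lies in $\cP(M)$.

(ii) Let $u\in\U$ and $r>0$. If $S$ is large enough, then $d_\U(u,w)<r$ for
every $w\in\U$ with $w=u$ on $[-S,S]$.
\end{lemma}

\begin{proof}
(i) The minimum exists and is positive because $\U$ is compact. If $x_n\to x$,
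then $\varepsilon$ is uniformly continuous on the compact set
$\U\times\{x,x_1,x_2,\dots\}$. Hence
$|\delta(x_n)-\delta(x)|\le\max_u|\varepsilon(u,x_n)-\varepsilon(u,x)|\to0$.

(ii) Otherwise there are $w_n\in\U$ with $w_n=u$ on $[-n,n]$ and
$d_\U(u,w_n)\ge r$. But $w_n\to u$ in the weak$^*$ topology by dominated
convergence.
\end{proof}

\section{Strong chain control sets and the control flow}\label{sec:main}

We begin with the construction of the lifted chain.

\begin{proposition}\label{prop:lift}
Suppose that $E\subset M$ has property (a) of Definition~\ref{def:strong}. Then
for all $p,q\in L(E)$, $\varepsilon\in\cP(\U\times M)$, and $T>0$, there is an
$(\varepsilon,T)$-chain of $\Phi$ from $p$ to $q$.
\end{proposition}

\begin{proof}
Write $\Phi_T(p)=(u,x)$ and $q=(v,y)$, and let $\delta$ be as in
Lemma~\ref{lem:U}(i). Choose $S\ge T$ so large that Lemma~\ref{lem:U}(ii)
applies to $u$ with $r=\delta(x)$ and to $v$ with $r=\delta(y)$.

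The points $\varphi(S,x,u)$ and $\varphi(-S,y,v)$ lie in $E$, so a controlled
$(\delta,T)$-chain leads from the first to the second. Precede it by the
trajectory piece from $x$ to $\varphi(S,x,u)$, and follow it by the piece from
$\varphi(-S,y,v)$ to $y$. The result is a controlled $(\delta,T)$-chain
$x_0=x,\dots,x_k=y$ with controls $u_j$ and times $T_j$, where
\[
u_0=u,\qquad u_{k-1}=\theta_{-S}v,\qquad T_0=T_{k-1}=S.
\]
Put $z_j:=\varphi(T_j,x_j,u_j)$ and note that $z_{k-1}=y$.

Let $t_0:=0$ and $t_{j+1}:=t_j+T_j$. Define one control $w\in\U$ by
\[
w(t):=u_j(t-t_j)\qquad\text{for }t_j\le t<t_{j+1},\quad 0\le j<k,
\]
using the formula with $j=0$ also for $t<0$, and the one with $j=k-1$ also for
$t\ge t_k$. Then $w=u$ and $\theta_{t_k}w=v$ on $[-S,S]$. Since
$\theta_{t_j}w=u_j$ on $[0,T_j]$, the points $p_j:=(\theta_{t_j}w,x_j)$ satisfy
\[
\Phi_{T_j}(p_j)=(\theta_{t_{j+1}}w,z_j),\qquad 0\le j<k.
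\]
Hence the sequence $p,p_0,\dots,p_{k-1},q$ with times $T,T_0,\dots,T_{k-1}$ has
the jumps
\begin{align*}
d(\Phi_T(p),p_0)&=d_\U(u,w)<\delta(x),\\
d(\Phi_{T_j}(p_j),p_{j+1})&=d_M(z_j,x_{j+1})<\delta(z_j),\qquad 0\le j<k-1,\\
d(\Phi_{T_{k-1}}(p_{k-1}),q)&=d_\U(\theta_{t_k}w,v)<\delta(y).
\end{align*}
In each line the bound is the value of $\delta\circ\pi$ at the point where the
jump starts. As $\delta\circ\pi\le\varepsilon$, this is an
$(\varepsilon,T)$-chain.
\end{proof}

The theorem of Colonius and Santana now follows by comparing sets under
inclusion.

\begin{theorem}[{\cite[Theorem 5]{CS25}}]\label{thm:main}
Consider system \eqref{system} with compact convex control range and globally
defined solutions.

(i) The lift $L(E^*)$ of a strong chain control set $E^*$ is a maximal
invariant strongly chain transitive set of $\Phi$.

(ii) The projection $\pi\cE^*$ of a maximal invariant strongly chain transitive
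set $\cE^*$ of $\Phi$ is a strong chain control set.

These two assignments are inverse to each other.
\end{theorem}

\begin{proof}
Let $\mathfrak A$ be the family of nonvoid subsets of $M$ with properties (a)
and (b), and let $\mathfrak B$ be the family of invariant strongly chain
transitive sets of $\Phi$. Property (b) and invariance give, respectively,
\begin{equation}
\pi L(E)=E\quad(E\in\mathfrak A),\qquad
\cE\subset L(\pi\cE)\quad(\cE\in\mathfrak B).
\label{inclusions}
\end{equation}
If $E\in\mathfrak A$, then $L(E)$ is nonvoid by \eqref{inclusions}, so
$L(E)\in\mathfrak B$ by Proposition~\ref{prop:lift}. If $\cE\in\mathfrak B$,
then $\pi\cE\in\mathfrak A$. Indeed, (b) follows from \eqref{inclusions}, and
(a) holds because, for $\delta\in\cP(M)$, the states, controls, and times of a
$(\delta\circ\pi,T)$-chain of $\Phi$ form a controlled $(\delta,T)$-chain.

(i) Let $E^*$ be maximal in $\mathfrak A$, and let
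$L(E^*)\subset\cE\in\mathfrak B$. Then $E^*\subset\pi\cE\in\mathfrak A$, so
$E^*=\pi\cE$. Therefore $\cE\subset L(\pi\cE)=L(E^*)$.

(ii) Let $\cE^*$ be maximal in $\mathfrak B$, and let
$\pi\cE^*\subset E\in\mathfrak A$. Then $\cE^*\subset L(E)\in\mathfrak B$, so
$\cE^*=L(E)$. Therefore $E=\pi L(E)=\pi\cE^*$.

Taking $E=\pi\cE^*$ in (ii) gives $L(\pi\cE^*)=\cE^*$. Together with
\eqref{inclusions}, this proves the last assertion.
\end{proof}

\begin{remark}
With constant jump bounds and $\delta=\varepsilon$, the same proof gives the
classical correspondence \cite[Theorem 4.3.11]{CK00} for chain control sets.
\end{remark}

\begin{remark}\label{rem:comparison}
The order of the choices matters. The proof of \cite[Theorem 5]{CS25} first
chooses a controlled chain for the given $T$. It then determines a time $S$
from the smallest tolerance along that chain, and finally assumes $T\ge S$
without loss of generality. However, increasing $T$ changes the chain and hence
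$S$.

To see that this can fail, take $\dot x=u$ on $M=\R$ with $\Omega=[-1,1]$, so
that $\R$ is a strong chain control set. Let $\mathbf 0$ and $\mathbf 1$ denote
constant controls, and let $c_z$ equal $1$ on $(-\infty,z]$ and $-1$ on
$(z,\infty)$. The function
\[
\varepsilon(w,z):=\tfrac12\,d_\U(\mathbf 1,c_z)
\]
is positive and continuous. To join $(\mathbf 1,0)$ to $(\mathbf 0,0)$, the
construction in \cite{CS25} starts from a controlled chain from $2T$ to $0$.
The exact trajectory with control $-1$ and duration $2T$ is a permitted choice.
The first jump of the resulting lift goes from $(\mathbf 1,T)$ to $(c_T,T)$.
Its length is $2\varepsilon(\mathbf 1,T)$, which is too large for every $T>0$.

In Proposition~\ref{prop:lift}, the time $T$ is never changed, and $S$ is fixed
before the chain is chosen.
\end{remark}

\section{Affine systems and the Poincar\'e sphere}\label{sec:affine}

For completeness, we deduce \cite[Corollaries 1 and 2, Theorems 6 and 7]{CS25}.
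The deductions follow the route taken there.

\begin{corollary}\label{cor:conjugacy}
Consider two systems as in Theorem~\ref{thm:main}, on $M$ and $N$, with the
same set $\U$ and with solutions $\varphi$ and $\psi$. Let $H:M\to N$ be a
homeomorphism with $H(\varphi(t,x,u))=\psi(t,H(x),u)$ for all $t,x,u$. Then
$\mathrm{id}_\U\times H$ conjugates the control flows and induces a bijection
between their maximal invariant strongly chain transitive sets. Moreover, $H$
induces a bijection between the strong chain control sets.
\end{corollary}

\begin{proof}
By assumption, $G:=\mathrm{id}_\U\times H$ conjugates the control flows. For
$\varepsilon\in\cP(\U\times N)$, Lemma~\ref{lem:hurley} gives
$\delta\in\cP(\U\times M)$ such that $G$ maps $(\delta,T)$-chains to
$(\varepsilon,T)$-chains. The same argument applies to $G^{-1}$. Thus $G$ and
$G^{-1}$ preserve invariant strongly chain transitive sets, and hence the
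maximal ones. Since $\pi\circ G=H\circ\pi$, the last assertion follows from
Theorem~\ref{thm:main}.
\end{proof}

Now let $A_i\in\R^{n\times n}$ and $a_i\in\R^n$, and let $\psi(t,x,u)$ denote
the solutions of the affine system
\begin{equation}
\dot x=A_0x+a_0+\sum_{i=1}^m u_i(t)(A_ix+a_i),\qquad u\in\U.
\label{affine}
\end{equation}
Replacing each $a_i$ by $za_i$ and adding the equation $\dot z=0$ gives a
bilinear system on $\R^{n+1}$; cf.\ Elliott \cite[Subsection 3.8.1]{Elliott}.
Its solution maps $\psi^1(t,\cdot,u)$ are linear isomorphisms, and
\begin{equation}
\psi^1(t,\lambda(x,1),u)=\lambda\,(\psi(t,x,u),1),\qquad\lambda\in\R.
\label{homogeneous}
\end{equation}
By acting on rays and on lines, they induce control-affine systems on the
Poincar\'e sphere $\mathbb S^n$ and on projective space $\mathbb P^n$. Put
\[
\mathbb S^{n,\pm}:=\{s\in\mathbb S^n\mid\pm s_{n+1}>0\},\qquad
\mathbb P^{n,1}:=\{[s]\in\mathbb P^n\mid s_{n+1}\ne0\}.
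\]

\begin{corollary}
Let $H$ be one of the maps
\[
\R^n\to\mathbb S^{n,\pm},\quad x\mapsto\pm\frac{(x,1)}{\|(x,1)\|},
\qquad\text{or}\qquad
\R^n\to\mathbb P^{n,1},\quad x\mapsto[(x,1)].
\]
Then $H$ is a topological conjugacy between \eqref{affine} and the induced
system restricted to the range of $H$, and the conclusions of
Corollary~\ref{cor:conjugacy} hold. In particular, the strong chain control
sets of the restricted system are exactly the sets $H(E^*)$, where $E^*$ is a
strong chain control set of \eqref{affine}.
\end{corollary}

\begin{proof}
In each case $H$ is continuous and has the continuous inverse given by
$s\mapsto(s_1,\dots,s_n)/s_{n+1}$. By \eqref{homogeneous}, the induced
trajectory through $H(x)$ with control $u$ is $t\mapsto H(\psi(t,x,u))$. Hence
the range of $H$ is invariant and Corollary~\ref{cor:conjugacy} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akin} E. Akin, Dynamical systems: discrete, continuous and hybrid,
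arXiv:2307.03815 (2023).

\bibitem{Col24} F. Colonius, Control semiflows, chain controllability, and the
Selgrade decomposition for linear delay systems, arXiv:2408.10048 (2024).

\bibitem{CF25} F. Colonius, R. Fabbri, Nonautonomous control systems and skew
product flows, arXiv:2504.21807 (2025).

\bibitem{CK93} F. Colonius, W. Kliemann, Some aspects of control systems as
dynamical systems, J. Dynam. Differential Equations 5 (1993), 469--494.

\bibitem{CK00} F. Colonius, W. Kliemann, The Dynamics of Control,
Birkh\"auser, 2000.

\bibitem{CS25} F. Colonius, A.J. Santana, Strong chain control sets and affine
control systems, J. Differential Equations 424 (2025), 760--791;
arXiv:2407.18765.

\bibitem{Elliott} D.L. Elliott, Bilinear Control Systems: Matrices in Action,
Springer, 2009.

\bibitem{Hur92} M. Hurley, Noncompact chain recurrence and attraction, Proc.
Amer. Math. Soc. 115 (1992), 1139--1148.

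\bibitem{Hur95} M. Hurley, Chain recurrence, semiflows, and gradients, J.
Dynam. Differential Equations 7 (1995), 437--456.

\bibitem{Kawan} C. Kawan, Invariance Entropy for Deterministic Control Systems:
An Introduction, Lecture Notes in Mathematics 2089, Springer, 2013.

\end{thebibliography}

\end{document}
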